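# On the Phase Structure of Maximum a Posteriori Estimation in General Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum a posteriori (MAP) sequence estimation for an arbitrary hidden Markov model with finitely many states and output letters. We prove that the ground-state energy bends only at first-order phase transitions: along every line of decoder weights, its second derivative is a sum of point masses. This holds for all stationary ergodic data, with no assumption of positivity, mixing or genericity. For hidden Markov data, the extreme error rates and the entropy of the solutions range over sets of Hausdorff dimension zero. The entropy comes entirely from exact ties, and when it vanishes there are only polynomially many MAP sequences. Finally, a generic transition matrix gives a unique MAP sequence for almost every channel exactly when it is totally positive of order two in some ordering of the states. Otherwise most channels with a large alphabet give exponentially many.

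## 1 Introduction

The standard estimate of the hidden states of a hidden Markov model (HMM) is the sequence of largest posterior probability. The Viterbi algorithm computes one such sequence. It does not say how many there are, or how they respond to a change of parameters.

Allahverdyan and Galstyan [1] answered these questions for the binary symmetric HMM by solving an equivalent random-field Ising chain at zero temperature. They found a sequence of phases separated by first-order transitions, with exponentially many solutions in every phase but the first. They conjectured that most of this picture persists in more general models. Their solution rests on a recursion that takes finitely many values, a property already lost for a generic noisy asymmetric binary channel.

The general answer is not evident. For sequences of length $N$ the parameter space splits into polynomially many regions on which the estimate is constant [8, 16]. As $N\to\infty$ the walls can become dense, so the jumps might average out to a smooth or a singular continuous function.

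We show that this never happens, and we describe where the degeneracy comes from. The findings are as follows.

- For every finite model and all stationary ergodic data, the slope of the ground-state energy changes only by jumps (Theorem 1).
- For hidden Markov data, the extreme error rates and the entropies of all decoders together fill only sets of dimension zero. Zero entropy forces a polynomial bound on the number of MAP sequences (Theorems 2 and 3).
- The degeneracy found in [1] disappears under almost every perturbation of the channel. Most larger models are nevertheless exponentially degenerate, through a different mechanism that survives perturbations. Total positivity of the transition matrix separates the two cases (Theorem 4).

Earlier work on long Viterbi paths relies on *barriers*, words that force the path through one state [4, 11, 12]. A model need not have a barrier. We use a substitute that always exists, adapted from the minimal transition blocks of Allahbakhshi and Quas [2].

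Section 2 introduces the characteristics of MAP estimation and Section 3 defines the model. Section 4 establishes its regeneration structure. The theorems are stated and proved in Section 5 and compared with earlier work in Section 6.

## 2 MAP estimation: general description

Let $(z_k)$ be a stationary irreducible Markov chain on $\{1,\dots,K\}$ with transition probabilities $p(j|i)$. It is observed through a channel $\pi(y|j)$ with a finite alphabet. Zero probabilities are allowed in both. Given $y_0,\dots,y_N$, an *exact MAP sequence* maximizes

$$p_{\rm st}(x_0)\,\pi(y_0|x_0)\,e^{S(x)},\qquad S(x)=\sum_{k=1}^N\ln\big[p(x_k|x_{k-1})\,\pi(y_k|x_k)\big].$$

We call $S$ the *score*; it is minus the energy. The factor at site $0$ does not affect growth rates. Following [1], a family of sequences, one for each $N$, is a *MAP solution* if its score is within $o(N)$ of the maximum.

Three characteristics describe the solutions. The first is the optimal score per site,

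$$f=\lim_{N\to\infty}\frac1N\max_x S(x).$$

The second is the accuracy. Let $e^-$ and $e^+$ be the smallest and largest limit points of $\frac1N\#\{k\le N:x_k\ne z_k\}$ over all MAP solutions. The asymptotic error rate of the Viterbi algorithm lies between them under any rule for breaking ties.

The third is the entropy. If $\mathcal N_N(\delta)$ counts the sequences with score at least $N(f-\delta)$, then

$$\theta=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\frac1N\ln\mathcal N_N(\delta).$$

The probabilities $p$ and $\pi$ enter twice: they fix the law of the data, and their logarithms are the weights used by the decoder. We treat these two roles separately, which also covers misspecified models.

## 3 Finite-state chains with discrete data

### 3.1 Definition

The *source* is a stationary ergodic process $\omega=(\omega_k)_{k\in\mathbb Z}$ with a finite alphabet. A word is *admissible* if it has positive probability. The source is *Markov* if it is an irreducible Markov chain.

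Each letter $a$ specifies a set $E_a\subset\{1,\dots,K\}^2$ of allowed transitions, and a feature vector $\phi_a(i,j)\in\mathbb R^D$ for each of them. A *path* over $[s,t]$ is a sequence $x_s,\dots,x_t$ with $(x_{k-1},x_k)\in E_{\omega_k}$ for $s<k\le t$. Paths over a word are defined in the same way. We assume only that a bi-infinite path exists almost surely. For weights $\lambda\in\mathbb R^D$ put

$$\Phi(x)=\sum_{s<k\le t}\phi_{\omega_k}(x_{k-1},x_k),\qquad S(x)=\langle\lambda,\Phi(x)\rangle .$$

The quantities of Section 2 are now functions of $\lambda$.

### 3.2 Mapping of the HMM

For an HMM take the Markov source $\omega_k=(z_k,y_k)$, and allow $(i,j)$ when $p(j|i)\pi(y_k|j)>0$. The features are the indicators of the transitions and of the emissions, weighted by their log-probabilities. We add the error indicator $\mathbf 1[j\ne z_k]$, which has weight zero. The overlap and the neighbour correlation of [1] are linear functions of $\Phi/N$. Ising and Potts chains and strips with finite-valued disorder are also special cases.

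### 3.3 Attainable averages

A *stationary pair* is a stationary process $(\omega,x)$ in which $\omega$ has the law of the source and $x$ is a bi-infinite path. Its *mean* is $\mathbb E\,\phi_{\omega_1}(x_0,x_1)$. The means form a compact convex set $\mathcal K\subset\mathbb R^D$.

**Lemma 1.** *Almost surely, for all choices of paths $x^{(N)}$ over $[0,N]$, every limit point of $\Phi(x^{(N)})/N$ lies in $\mathcal K$. Every extreme point of $\mathcal K$ is the mean of an ergodic pair.*

*Proof.* If all words have their correct frequencies in $\omega$, any limit of the empirical distributions of $(\omega,x^{(N)})$ is a stationary pair. For the second claim, the ergodic components of a stationary pair are again stationary pairs, because the source is ergodic. If the mean is extreme, almost all components share it. ∎

It follows that $f(\lambda)=\max_{m\in\mathcal K}\langle\lambda,m\rangle$ almost surely, and that $e^\pm(\lambda)$ are the error coordinates of extreme points of $\mathcal K$. Where the convex function $f$ is differentiable, all MAP solutions satisfy $\Phi/N\to\nabla f$. A point where it is not differentiable is a *first-order transition*.

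## 4 Regeneration

Fix a list $\lambda_1,\dots,\lambda_d\in\mathbb R^D$. The *value* of a path is the vector $(\langle\lambda_1,\Phi\rangle,\dots,\langle\lambda_d,\Phi\rangle)$, and values are compared lexicographically. For $d=1$ the value is the score.

A finite path is *optimal* if it has the largest value among paths over the same interval with the same endpoints. Every piece of an optimal path is optimal. Replacing it by another optimal piece with the same endpoints preserves the value.

### 4.1 Gates

A *gate* is a triple $(w,\ell,C)$ consisting of a nonempty admissible word $w$, a position $0\le\ell\le|w|$ and a set $C$ of states, with the following property:

> Any two states joined by a path over $w$ are joined by an optimal path with $x_\ell\in C$.

The set of all states always qualifies. Fix a gate for which $c=|C|$ is as small as possible.

We may assume that occurrences of $w$ never overlap. To arrange this, attach to each letter of the source an independent fair bit, which the model ignores, and give $w$ the bits $10\cdots0$. This preserves ergodicity and the Markov property, and changes none of the quantities under study.

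The occurrences of $w$ in $\omega$ are called *windows*. Their distinguished positions $\cdots<\tau_0<\tau_1<\cdots$ are *markers*, and the words $u_k=\omega_{\tau_{k-1}+1}\cdots\omega_{\tau_k}$ are *blocks*. We consider only blocks, and strings of blocks, that have positive probability. If $q(u)$ is the frequency per site of the block $u$, then $\sum_u q(u)|u|=1$.

A *matching* over $u$ is a permutation $\rho$ of $C$ such that each $i\in C$ is joined to $\rho(i)$ by a path over $u$. Its value is the sum of the values of the $c$ corresponding optimal paths.

### 4.2 Tracks

**Lemma 2.** *Put $R=K^4K!$. Almost surely the following hold.*

*(a) Every block $u$ has a unique best matching $\sigma_u$.*

*Choose an optimal path over $u$ from each $i\in C$ to $\sigma_u(i)$. Concatenating these gives $c$ bi-infinite paths, called tracks.*

*(b) Every finite piece of a track is optimal. If an optimal path joins two marker points of a track and lies in $C$ at the markers between them, then it agrees with the track at those markers.*

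*(c) Every optimal path can be changed inside its complete windows, keeping its value, so that it lies in $C$ at their markers and follows $\sigma_u$ in all but at most $R$ of the blocks between them.*

*Proof.* Let $W$ be a finite piece of $\omega$. Call a path over $W$ *normal* if it is optimal and lies in $C$ at the markers of all complete windows. By the gate property, any optimal path can be made normal by changes inside these windows.

Fix a normal path $\gamma$, and order the states at each site so that the state of $\gamma$ comes first. For every pair of endpoints joined over $W$, take the alphabetically first normal path between them. The resulting family $\mathcal F$ contains $\gamma$ and has at most $K^2$ members.

If two members meet at two sites, they agree between these sites. Otherwise the alphabetically later of the two pieces could be replaced by the earlier one. So the meeting sites of any two members form an interval.

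Call a block *irregular* if some two members agree at one of its ends and differ at the other. Each pair of members accounts for at most two irregular blocks, so there are fewer than $K^4$ of them.

The states occupied by $\mathcal F$ at a marker form, together with $W$, a gate. By minimality they fill $C$. Hence over a run of consecutive regular blocks, $\mathcal F$ reduces to exactly $c$ optimal paths, distinct at every marker. We call them *strands*. They define a matching $\rho_k$ in each block of the run, and they have the following property.

> $(*)$ An optimal path joining two marker points of one strand does not meet another strand at a marker.

Indeed, we could substitute such a path into all members of $\mathcal F$ that follow the first strand. All pairs of endpoints would still be joined by optimal paths, and these would occupy only $c-1$ states at that marker. This contradicts minimality.

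Suppose now that $c!$ blocks of one run each have a matching $\rho_k'\ne\rho_k$ whose value is at least that of $\rho_k$. Each $\rho_k'$ permutes the strands nontrivially. Two of the $c!+1$ partial products of these permutations coincide, so some consecutive product is the identity.

Use $\rho_k'$ in the blocks of this product and $\rho_k$ elsewhere. We obtain $c$ paths with the same endpoints as the strands and at least the same total value. Since the strands are optimal, all the new paths are optimal. One of them changes strand, contrary to $(*)$.

There are at most $K^4$ runs. Thus, with at most $R$ exceptions, each block is regular and $\rho_k$ is its unique best matching.

Any given string of blocks recurs infinitely often, so we can choose $W$ to contain $R+1$ disjoint copies of it. One copy has no exceptional block. This proves (a). Over that copy the strands have the same marker points and values as the tracks, so their optimality and $(*)$ give (b). Finally, (c) holds because $\gamma\in\mathcal F$. ∎

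### 4.3 Stationary states of the tracks

Let the source be Markov. By the strong Markov property at the ends of windows, successive blocks are independent and identically distributed. For some $\kappa>0$,

$$\sum_{|u|>n}q(u)|u|=O(e^{-\kappa n}).\tag{1}$$

The permutations $\sigma_u$ generate a group, whose orbits $B$ partition $C$. The marker states of a track form an irreducible Markov chain on one orbit, with uniform stationary law. Therefore every track in $B$ has the limiting feature average

$$m_B=\frac1{|B|}\sum_u q(u)\sum_{i\in B}\Phi_u(i)\in\mathcal K,\tag{2}$$

where $\Phi_u(i)$ is the feature vector of the chosen path from $i$ over $u$.

We shall compare different lists by the hyperplane count of [8]. Let $T_n$ be the set of differences of two sums, each of at most $Kn$ vectors $\phi_a(i,j)$. Its size is polynomial in $n$. The *$n$-pattern* of a list records which elements of $T_n$ have positive, zero or negative value. It decides which paths of length at most $n$ are optimal. For a given gate it also decides $\sigma_u$ for $|u|\le n$.

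**Lemma 3.** *The number of $n$-patterns is polynomial in $n$.*

*Proof.* The pattern of a list equals that of the single vector $\lambda_1+\varepsilon\lambda_2+\dots+\varepsilon^{d-1}\lambda_d$ for small $\varepsilon>0$. It therefore corresponds to a face of an arrangement of at most $|T_n|$ hyperplanes in $\mathbb R^D$. There are $O(|T_n|^D)$ such faces. ∎

## 5 MAP inference

### 5.1 Phase transitions

**Theorem 1.** *For every model of Section 3.1, every stationary ergodic source and all $\lambda,\lambda'\in\mathbb R^D$, the distributional second derivative of $F(t)=f(\lambda+t\lambda')$ is purely atomic. Equivalently, for $s<t$,*

$$F'(t-)-F'(s+)=\sum_{s<r<t}\big[F'(r+)-F'(r-)\big].$$

*Proof.* **Step 1: reduction.** Because transitions may be forbidden, an optimal path can have a score far below the maximum. We first remove this difficulty.

Let $\nu$ be the law of an ergodic pair $(\omega,x)$. Let $V_k$ be the set of states at site $k$ on finite paths that start and end on $x$. Consider the restricted model with source $(\omega_k,V_{k-1},V_k)$ and allowed transitions $E_{\omega_k}\cap(V_{k-1}\times V_k)$. Its source is again finite-valued, stationary and ergodic. Denote its optimal score per site by $f_\nu$.

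In the restricted model every state of $V_k$ is joined to $x$ in both time directions. All states of $V_0$ reach $x$ by some finite time. By recurrence, there are arbitrarily large $k$ for which all states of $V_k$ are reached from $x$ in a bounded number of steps. So for some fixed $L$, with positive probability, every state of $V_0$ is joined to every state of $V_L$.

Intervals with this property occur within $o(N)$ of both ends of $[0,N]$. We can use them to switch from any path to the best one and back. Hence

$$\text{every optimal path of the restricted model over }[0,N]\text{ has score }Nf_\nu(\lambda)+o(N).\tag{3}$$

In particular, $f_\nu$ is the growth rate of the best score between $x_0$ and $x_N$ in the original model, since all such paths stay in the sets $V_k$. Clearly $f_\nu\le f$, and $f_\nu(\lambda)$ is at least the mean score of $x$. Lemma 1 gives $f=\max_\nu f_\nu$.

There are at most $K$ distinct functions $f_\nu$. To see this, couple any $K+1$ ergodic pairs independently given $\omega$. Some two of their paths coincide at site $0$ with positive probability. By Poincaré recurrence they then coincide at infinitely many sites $N$, so their functions $f_\nu$ agree. Keep one restricted model for each distinct function.

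**Step 2: a countable family of lower bounds.** In each of these models, with the extra bits attached, consider all triples $(w,\ell,C)$ with $C\neq\emptyset$ such that $w$ is admissible, $w$ cannot overlap itself, and every block has a matching. There are countably many. For each one put

$$G(\lambda)=\frac1{|C|}\sum_u q(u)\,G_u(\lambda),$$

where $G_u(\lambda)$ is the largest score of a matching over $u$.

Concatenating best matchings gives $|C|$ paths whose average score per site is $G(\lambda)$. Thus $G\le f$ everywhere.

Given $\lambda$, choose a restricted model with $f_\nu(\lambda)=f(\lambda)$ and a minimal gate for $\lambda$ in it. Its tracks are optimal by Lemma 2(b), so (3) gives $G(\lambda)=f(\lambda)$. Hence $f$ is the maximum of a countable family of functions $G$, and *the maximum is attained at every point*.

**Step 3: the slopes.** Each $G_u$ is a maximum of finitely many linear functions with coefficients $O(|u|)$. The series for $G$ therefore converges locally uniformly, and along any line $G''$ is a sum of point masses.

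A convex function of one variable has a purely atomic second derivative exactly when the values of its derivative form a Lebesgue null set. Indeed, over any bounded interval, the measure of this set of values is the increase of the derivative minus the sum of its jumps.

Let $F$ be differentiable at $t$, and choose a $G$ that touches it there. Since $G\le F$ along the line, every subgradient of $G$ at $t$ is a subgradient of $F$. So $G'(t)$ exists and equals $F'(t)$. The values of $F'$ thus lie in a countable union of null sets. ∎

**Example.** The transitions can be dense. Take states and letters $\pm$, a source in which every word is admissible, and the score $\sum_k[Jx_{k-1}x_k+h(y_k)x_k]$. Let $h(+)=a>0$ and $h(-)=-b<0$, with $a+b<2J$. There is a transition whenever $a/b$ is rational.

To see this, build a word $v$ by appending $+$ if this keeps the sum of the fields nonpositive, and $-$ otherwise. The partial sums perform a rational rotation of $(-a-b,0]$, so they return to $0$. Stop at the first return.

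Over the word $+^n\,v\,-^n$ with $n$ large, an optimal path visits $+$ in the first run and $-$ in the last. Between these visits it changes sign once, since two further changes cost $4J$ and gain less than $2(a+b)$. The change can be placed at either end of $v$ with the same score, and the two choices give different coefficients of $a$. The word has positive frequency, so $f$ is not differentiable in $a$.

### 5.2 Accuracy

**Theorem 2.** *Let the source be Markov.*

*(a) The extreme points of $\mathcal K$ form a set of Hausdorff dimension zero. In particular, so do the values of $\nabla f$, $e^+$ and $e^-$ as $\lambda$ ranges over $\mathbb R^D$.*

*(b) Fix $\lambda$ and vary the nonzero transition probabilities of the source. Each of $f,e^+,e^-$ is everywhere equal to one of at most $K$ real-analytic functions. If for some $L$ any two states are joined over every admissible word of length $L$, then $f$ itself is analytic.*

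*Proof.* (a) Let $m$ be extreme. Passing repeatedly to a proper exposed face containing $m$, we find a list for which $m$ is the unique lexicographic maximum of $\mathcal K$. Append the coordinate vectors to the list, so that the value of a path determines $\Phi$.

Take an ergodic pair $(\omega,x)$ with mean $m$. Almost surely every finite piece of $x$ is optimal. Otherwise some fixed nonoptimal piece, over a fixed word, has positive frequency. Improving it at a positive density of disjoint places would give, by Lemma 1, a point of $\mathcal K$ larger than $m$.

By Lemma 2(c), the feature vector of $x$ over $[0,N]$ is that of at most $R+1$ stretches of tracks, up to an error $o(N)$. Hence $m$ is a convex combination of the points $m_B\in\mathcal K$. Being extreme, it equals one of them.

Now fix $(w,\ell,C,B)$. Consider all lists that end with the coordinate vectors and have this minimal gate and this orbit. If two of them have the same $n$-pattern, the terms of (2) with $|u|\le n$ agree.

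By (1) and Lemma 3, the corresponding points $m_B$ are covered by polynomially many sets of diameter $O(e^{-\kappa n})$, for every $n$. They form a set of dimension zero. There are only countably many choices of $(w,\ell,C,B)$, which proves (a).

(b) Use the list consisting of $\lambda$, then plus or minus the error coordinate, then all coordinates. The maximum of $\mathcal K$ for this list determines $f$ and $e^\pm$. By the proof of (a) it is one of the at most $K$ points $m_B$.

The gate, the orbits and the vectors $\Phi_u(i)$ depend on the source only through its admissible words. Moreover $q(u)=\Pr(u)/\sum_v|v|\Pr(v)$, where the block probability $\Pr(u)$ is a monomial of degree $|u|$ in the transition probabilities. By (1), the series in $\Pr(u)$ converge uniformly on a complex neighbourhood of these probabilities. So each $m_B$ is analytic.

Under the last hypothesis, every optimal path has a score within $O(1)$ of the maximum. Lemma 2(b) then gives $f=\langle\lambda,m_B\rangle$ for every $B$. ∎

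### 5.3 Entropy

**Theorem 3.** *Let the source be Markov.*

*(a) For each $\lambda$, the entropy $\theta(\lambda)$ is almost surely constant. There is a MAP solution whose endpoints and score are shared exactly by $e^{N\theta+o(N)}$ paths.*

*(b) The set $\{\theta(\lambda):\lambda\in\mathbb R^D\}$ has Hausdorff dimension zero.*

*(c) If an HMM has $\theta=0$, there is a constant $A$ such that almost surely, for all large $N$, it has at most $N^A$ exact MAP sequences.*

*Proof.* Apply Section 4 to the list consisting of $\lambda$ alone. Put $f_B=\langle\lambda,m_B\rangle$, and call an orbit and its tracks *dominant* if $f_B=f$. A dominant orbit exists, by Lemma 2(c) applied to a path of maximal score.

For a given track, let $Q(k,l)$ be the number of optimal paths between its points at $\tau_k$ and $\tau_l$. For $k<l<m$,

$$Q(k,l)\,Q(l,m)\le Q(k,m)\le K^{|w|}\,Q(k,l)\,Q(l,m).\tag{4}$$

The left inequality holds because the track is optimal. For the right one, change an optimal path inside the window at $\tau_l$ so that it lies in $C$ there. Its new state at $\tau_l$ is that of the track, as one sees by treating the other interior windows likewise and using Lemma 2(b). The change is at most $K^{|w|}$-to-one.

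By (4) and the subadditive ergodic theorem, there are constants $\theta_B$ such that every track in $B$ satisfies

$$\ln Q(k,l)=\theta_B\,(\tau_l-\tau_k)+o(N),$$

uniformly over markers in $[0,N]$.

By (1), all blocks meeting $[0,N]$ have length $O(\ln N)$ for large $N$. Lemma 2(c) therefore shows that any optimal path over $[0,N]$ is specified by the following data:

1. at most $R+1$ stretches, each given by two markers and a track;
2. for each stretch, one of its $Q(k,l)$ optimal paths;
3. the states at $O(\ln N)$ further sites.

The further sites lie in the exceptional blocks, the two end pieces, and the windows at the ends of the stretches. The score of the path equals the total score of the tracks over these stretches, up to $O(\ln N)$.

(a) We claim that

$$\theta=\max\{\theta_B:\ B\text{ dominant}\}.\tag{5}$$

A dominant track gives the lower bound, together with the exact ties asserted in (a).

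For the upper bound fix $\gamma>0$, and let $Z_L$ be the sum of $e^{\gamma(S(x)-Lf)}$ over all optimal paths on $[0,L]$. The description above bounds its almost sure growth rate. Since $|\ln Z_L|/L$ is bounded, we obtain

$$\limsup_{L\to\infty}\frac1L\,\mathbb E\ln Z_L\le\max_B\big[\theta_B+\gamma(f_B-f)\big].\tag{6}$$

Choose $L$ coprime to the period of the source. Cut $[0,N]$ into intervals of length $L$ and a bounded remainder. For a path $\xi$ over one interval, let $\Delta(\xi)\ge0$ be the amount by which its score falls short of the optimum for its endpoints.

If a path over $[0,N]$ has score at least $N(f-\delta)$, its shortfalls sum to at most $\delta N+o(N)$, because all its pieces can be improved at once. Hence for every $\beta>0$,

$$\mathcal N_N(\delta)\le e^{(\beta+\gamma)\delta N+o(N)}\prod_{\text{intervals}}\ \sum_\xi e^{\gamma(S(\xi)-Lf)-\beta\Delta(\xi)}.$$

Take logarithms and apply the ergodic theorem. Letting $\delta\to0$ and then $\beta\to\infty$ gives $\theta\le\frac1L\mathbb E\ln Z_L$. Now use (6) and let $\gamma\to\infty$. This proves (5).

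(b) Let two weight vectors share the minimal gate, the orbit $B$ and the $n$-pattern, with $n\ge|w|$. By Lemma 2(b), a path between two marker points of a track is optimal exactly when the following hold:

- its pieces over the interior windows are optimal;
- these pieces can be replaced by optimal ones so that the result agrees with the track at the markers and is optimal in each block.

Over a string of blocks of length at most $n$, both conditions depend only on the $n$-pattern. So over such a string the counts $Q$, from each starting state in $B$, agree for the two weight vectors.

Cut the tracks at both ends of every longer block, apply (4) at the cuts, and sum $\ln Q$ over the tracks in $B$. The two sums differ by at most a constant times the total length of the longer blocks. By (1), the two values of $\theta_B$ differ by $O(e^{-\kappa n})$. The covering argument of Theorem 2 and formula (5) now give (b).

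(c) If $\theta=0$, then $Q\equiv1$ on dominant tracks. Otherwise a string with $Q\ge2$ would recur with positive frequency along such a track, and (4) would give $\theta_B>0$. By the description above, it remains to show that the stretches of an exact MAP sequence on other tracks have total length $O(\ln N)$.

Label the tracks by their states at $\tau_0$. The products $g_k=\sigma_{u_k}\cdots\sigma_{u_1}$ form an irreducible chain on a finite group. Whether a path can pass from one given track to another during block $k$ depends only on $(g_{k-1},u_k)$. For each possible passage, fix one pair that allows it.

Choose $\varepsilon>0$ with $f_B\le f-3\varepsilon$ for all orbits that are not dominant. Exponential tail bounds and the Borel–Cantelli lemma give two facts, almost surely for large $N$:

- each of the finitely many fixed pairs occurs in $[0,N]$ with gaps $O(\ln N)$;
- over any subinterval of length $n$, a track in $B$ has score within $\varepsilon n+O(\ln N)$ of $nf_B$.

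Consider a maximal group of consecutive stretches that are not dominant, of total length $n$. If it lies between two dominant stretches, stay on the first of these, and make the same passages, in the same order, within the last $O(\ln N)$ sites. If the group reaches an end of $[0,N]$, extend the adjacent dominant track to that end. If there is no dominant stretch, use a dominant track throughout.

In each case the log-posterior increases by at least $\varepsilon n-O(\ln N)$. For an exact MAP sequence this forces $n=O(\ln N)$. ∎

### 5.4 Uniqueness versus exponential degeneracy

Call a positive transition matrix *ordered* if the states can be numbered so that

$$p(j|i)\,p(j'|i')>p(j'|i)\,p(j|i')\qquad\text{whenever } i<i',\ j<j'.\tag{7}$$

This is strict total positivity of order two. We give the channels with $M$ output letters their normalized Lebesgue measure.

**Theorem 4.** *Let the transition matrix have positive entries and no vanishing $2\times2$ minor.*

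*(a) If it is ordered and $M\ge2$, then for almost every channel every observed word has exactly one exact MAP sequence, and $\theta=0$.*

*(b) If it is not ordered and $M\ge6$, there is a nonempty open set of channels for which the number of exact MAP sequences almost surely grows exponentially. The measure of this set tends to $1$ as $M\to\infty$.*

*Proof.* (a) We use the standard lattice argument [17]. Suppose that two distinct paths are both exact MAP sequences, or are both optimal with the same endpoints. By (7), their pointwise minimum and maximum have the same property, and so have equal probability.

These two paths are distinct and one lies below the other, so their emission counts differ. The channel therefore satisfies an equation $\sum_{j,y}n_{jy}\ln\pi(y|j)=\text{const}$, with integers $n_{jy}$ not all zero and a constant that does not involve the channel.

The left side is a nonconstant analytic function of the channel, so the equation defines a null set. There are countably many such equations. Outside their union all maximizers are unique. Then $Q\equiv1$, and $\theta=0$ by (5).

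(b) For pairs of states $\alpha,\alpha'$, let $s(\alpha,\alpha')$ be the sign of the minor with rows $\alpha$ and columns $\alpha'$. Suppose that every closed walk of length at most three on the set of pairs has a positive product of signs. Then $s(\alpha,\alpha')=s(\alpha_*,\alpha)\,s(\alpha_*,\alpha')$, where $\alpha_*=\{1,2\}$. Numbering the states by increasing $p(j|2)/p(j|1)$ would then give (7).

Hence there is a closed walk $\alpha_0,\dots,\alpha_n=\alpha_0$ with $n\le3$ and a negative product. It is a frustrated loop in the sense of Toulouse [18]. Extend it periodically, and label the smaller and larger state of each pair by the spins $-1$ and $+1$. For $s\in\alpha_{k-1}$ and $s'\in\alpha_k$ write

$$\ln p(s'|s)=\text{const}_k+J_kss'+b_ks+b_k's'.$$

The coupling $J_k$ has the sign of the minor, so $J_1\cdots J_n<0$.

For each $k$ modulo $n$, take a letter $a_k$ whose likelihood is proportional to $e^{-(b_k'+b_{k+1})s}$ on $\alpha_k$ and is positive but very small elsewhere. Take two more letters $d_\pm$ whose likelihoods are similarly concentrated on the states $\pm1$ of $\alpha_0$. Changing one state alters the prior by a bounded factor. So at each of these letters, every exact MAP sequence lies in the favoured set.

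Over the word $d_+a_1a_2\cdots a_{4n-1}d_-$, an exact MAP sequence therefore maximizes $\sum_{k=1}^{4n}J_ks_{k-1}s_k$ subject to $s_0=+1$ and $s_{4n}=-1$.

Let $\eta$ be the spin pattern with $\eta_0=+1$ that satisfies every bond. Then $\eta_{k+n}=-\eta_k$, so $\eta_{4n}=+1$. A maximizer must consequently break exactly one bond. It is one of the paths $\xi^t$, $1\le t\le4n$, equal to $\eta$ before site $t$ and to $-\eta$ from site $t$ on. All other paths are strictly worse, so this conclusion survives small changes of the likelihood ratios.

For $t\le2n$, the paths $\xi^t$ and $\xi^{t+2n}$ differ by moving one full period of $\eta$ across the broken bond. They use every transition and every emission equally often, and hence tie *for every channel*. Thus each occurrence of the word offers at least two choices, independently of disjoint occurrences. The word has positive frequency, so the number of exact MAP sequences grows exponentially.

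The argument requires only that the channel be positive and have a column $\pi(y|\cdot)$ in each of at most five prescribed open cones. For $M\ge6$ such channels exist: make these columns small and give the remaining mass to the other letters.

Finally, a uniformly random channel has the form $\pi(y|j)=X_{jy}/\sum_{y'}X_{jy'}$, with independent exponential variables $X_{jy}$. The denominators are $M(1+o(1))$. So each of the cones contains a column with probability tending to $1$. ∎

An ordered matrix has positive principal $2\times2$ minors. For a uniformly random stochastic matrix, the signs of $\lfloor K/2\rfloor$ disjoint principal minors are independent and fair. The ordered matrices therefore have measure at most $2^{-\lfloor K/2\rfloor}$.

## 6 Discussion

The first-order transitions found in [1], and earlier for random Ising chains in [7], reflect a general law. With finitely many states and finite-valued data, the ground-state energy has no other way to bend. Discreteness matters here: for independent binary states observed in Gaussian noise, the decision frequencies vary smoothly with the decision threshold.

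Theorem 1 and the dimension statements vary the decoder while holding the law of the data fixed. When the noise level changes both, the law of the data contributes the piecewise analytic drift of Theorem 2(b). This is the origin of the smooth arcs between the jumps of the overlap and the correlation in [1]. Our staircase differs from that of Bruinsma and Aeppli [3], which is the distribution function of a local field at positive temperature.

For the number of solutions, the conjecture of [1] needs a correction. The persistent binary chain studied there is ordered, so its entropy vanishes for almost every channel, even where MAP and maximum likelihood disagree. For most larger models with many output letters the conjecture is correct. The ties then arise from rearranging the same transitions and emissions, so a small perturbation of the probabilities does not remove them. A list of the best few sequences omits almost all maximizers.

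Theorem 3 supports the proposal in [1] to call a process trackable when $\theta=0$. It is a weighted, almost sure counterpart of the dichotomy between polynomial and exponential growth that Crespi, Cybenko and Jiang [5] proved for models without probabilities.

The closest earlier results on regeneration concern the case $c=1$. This corresponds to a barrier in [4, 11, 12] and to the memory loss property of max-plus matrix products in [13]. Under that property Gaubert and Hong [9] obtained series expansions and analyticity in the law of the data. Theorem 2(b) does not need it. Merlet showed that memory loss is generic for unconstrained matrices [14], and used products of minimal rank to prove a central limit theorem without it [15]. Lemma 2 is related to the latter work and is a weighted analogue of the construction in [2]. Without observations there are only finitely many phases [10]. To our knowledge, the atomicity of $F''$ for general models, the dimension statements and Theorem 4 are new.

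Several questions remain. Our choice of a minimal gate is not effective, and the closely related ultimate rank of a max-plus semigroup is uncomputable [6]. It would be useful to bound the length of the gate in natural classes of models. Theorem 4 leaves open how common degeneracy is when the alphabet is fixed and $K$ grows. Finally, Lemma 2 depends on the number of states in a cross-section being bounded. Hidden Markov random fields in two dimensions will need a different argument.
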